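# The Minimum Communication Cost of Coded Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cache network of Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi, in which $n$ servers, each with room for $M$ files, serve $n$ random requests from a library of $K<Mn$ independent files. The model lets a cache hold any function of the library, whereas the proposed scheme codes each file separately. We ask for the least expected communication cost over all codes, when files may be split arbitrarily finely and each request is served by its own messages.

We determine this cost exactly, for every popularity profile, on tori, hypercubes and all Cartesian products of distance-regular graphs. Separate MDS coding of each file is optimal. It remains optimal when no server may supply more than a $1/\ell$ fraction of a request, and for $\ell=\omega(\log n)$ its maximum load is $1+o(1)$ with high probability. The converse rests on a Han-type entropy inequality for balls. For fixed $M$, we also find the cost within $o(1)$ on random regular graphs with $K\le n^\delta$, $\delta<1$. On random geometric graphs of radius $\omega(\sqrt{\log n})$ with $K=o(n)$, we find it within a factor $1+o(1)$ and an additive constant. Symmetry alone does not explain these results: on an explicit family of vertex-transitive graphs, coding across files gains a factor of at least $5/4-o(1)$.

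**Keywords:** Cache Networks, Coded Placement, Communication Cost, Load Balancing, Entropy Inequalities.

## I. Introduction

We first state the problem and our results, then compare them with earlier work, and finally outline the paper.

### A. Motivation and Paper Contributions

A content delivery network should fetch data from nearby servers without overloading any of them. In [1], each file is cut into $\ell$ chunks, and servers cache random combinations of the chunks of one file at a time. With $\ell=\Theta(\log n)$, the maximum load on a grid is $O(1)$, and the communication cost is comparable to that of the nearest replica strategy [2].

The benchmark in this comparison is uncoded. However, the model of [1] allows arbitrary placement functions, so a single stored bit may depend on many files. What is the smallest cost that any code can achieve, and is it ever useful to mix different files?

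The cut-set argument says that a ball of $b$ servers holds at most $Mb$ files. This does not answer the question when popularities differ, because it allows the same memory to be spent again at every radius. On the grid with Zipf parameter $3/2$ it gives a bound of order $\log K$, while we show that the true cost has order $\log^{3/2}K$. Our converse charges all radii to a single memory budget. It gives the following results.

- **Product networks (Theorem 2).** On a Cartesian product of distance-regular graphs whose balls of radius $r$ have $b_r$ vertices, the minimum cost over all codes is
$$\min\Big\{\sum_k p_k\sum_{r\ge0}(1-x_kb_r)_+\ :\ 0<x_k\le 1,\ \sum_k x_k\le M\Big\}.$$
Limiting each message to a $1/\ell$ fraction of a file just adds the constraints $x_k\le1/\ell$.
- **Grids (Corollary 1).** Let $M$ be fixed, $K=n^\delta$ with $0<\delta<1$, and let the popularity be Zipf with parameter at most $3/2$. Then one scheme has load $1+o(1)$ and cost within a factor $1+o(1)$ of the minimum over all codes.
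- **Random networks (Theorems 3 and 4).** Separate coding is asymptotically optimal on the two random topologies of [1], in the regimes given in the abstract.
- **A counterexample (Theorem 5).** Separate coding is strictly suboptimal on some vertex-transitive graphs, although these are locally symmetric in the sense of [1].

### B. Related Works

The rule of replicating a file in proportion to $p_k^{2/3}$ in the plane, and the resulting orders of growth for replication, are known [3], [4]. Optimizing over separately coded files is also standard [5], [6]. We claim no novelty for these ideas. Our contribution is the matching converse for arbitrary codes.

Coding across files on a network is studied in [7], [8] under a latency objective, with one unsplit file per node. These works use the cut-set bound for uniform demands and identify networks on which it is attained. For non-uniform demands, [9] optimizes within a class of uncoded placements and leaves open when they are optimal among coded ones. A related graph storage problem appears in [10].

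Our converse conditions on the files one at a time, as in the optimality proof for superposition in multilevel diversity coding [11], which uses Han's inequality [12]. Jiang, Marukala and Liu [13] gave a sliding-window version, which contains the cycle case of our Lemma 2. Monotonicity of entropy per site was proved for boxes by Kay and Kay [14], who asked about other shapes. Baumgartner [15] treated further shapes, including planar lattice octagons. Our use of the chain rule follows the proof of Shearer's inequality (see [16]).

We add two ingredients. The first is a coupling that proves the entropy inequality for balls in all the product networks above. The second is a weighting of radii that handles files collected partly from near and partly from far.

### C. Paper Structure

Section II gives the model. Section III proves the converse and solves grids and other product networks. Section IV treats random networks and the counterexample. Section V evaluates the formula in examples, and Section VI concludes.

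## II. System Model

### A. Notation

Let $G=(V,E)$ be a connected graph with $V=[1:n]$. We write $B_r(u)=\{v:\operatorname{dist}(u,v)\le r\}$, $X_A=(X_s)_{s\in A}$ and $y_+=\max(y,0)$. Entropy is measured in bits. In Section IV, "almost surely" means with probability $1-o(1)$ as $n\to\infty$.

### B. Problem Setting

The files $W_1,\dots,W_K$ are independent and uniform on $\{0,1\}^F$. Their popularities are $p_1\ge\dots\ge p_K>0$. Server $s$ caches an arbitrary function $Z_s$ of the library, with $H(Z_s)\le MF$. We assume $K<Mn$ throughout.

There are $n$ independent requests. Request $j$ arrives at a uniform server $u_j$ and, independently, asks for $W_k$ with probability $p_k$. For this request, each server $s$ sends a message $Y_s^{(j)}$, which is a function of $Z_s$. The requested file must be a function of $(Y_s^{(j)})_{s\in V}$. Reading the local cache counts as a message over distance zero.

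The choice of all these functions may depend on the entire list of requests. Randomized schemes are covered by conditioning on their random seed, provided the cache constraint holds for each seed.

**Definition 1 (Communication Cost and Maximum Load [1]).** Given the requests,
$$C=\frac1{nF}\sum_{j,s}\operatorname{dist}(s,u_j)\,H(Y_s^{(j)}),\qquad L=\frac1F\max_s\sum_jH(Y_s^{(j)}).$$

Every request draws at least $F$ bits, so $L\ge1$.

**Definition 2 (Minimum Cost).** Let $C^*=C_1^*$ be the infimum of $\mathbf E[C]$ over all $F$ and all schemes. For an integer $2\le\ell\le n$, let $C^*_\ell$ be the infimum over schemes in which every message has entropy at most $F/\ell$.

The limit $F/\ell$ is the feature that balances the load in [1]. We call a placement *separate* if $Z_s=(Z_{s,1},\dots,Z_{s,K})$, where $Z_{s,k}$ is a function of $W_k$.

## III. Minimum Cost in Grid and Product Networks

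We begin with a separate scheme that works on any graph. Take rationals $x_k\in[1/n,1/\ell]$ with $\sum_kx_k\le M$. Choose $N$ so that all symbol counts below are integers, and let $F=Ne$ with $2^e\ge nN$.

> **Algorithm 1: Placement of file $W_k$**
> 1. Split $W_k$ into $N$ symbols of $\mathbb F_{2^e}$.
> 2. Encode them with an $[nNx_k,N]$ Reed–Solomon code.
> 3. Store $Nx_k$ of the coded symbols at each server, using each symbol once.

> **Algorithm 2: Delivery of $W_k$ to server $u$**
> 1. Let $\rho$ be the least integer with $x_k|B_\rho(u)|\ge1$.
> 2. Fetch all symbols of $W_k$ stored at distance less than $\rho$.
> 3. Fetch equally many symbols from each server at distance $\rho$, to reach a total of $N$.

Each message has at most $x_kF$ bits. The fraction of the file that comes from outside $B_r(u)$ is $(1-x_k|B_r(u)|)_+$. The expected cost is therefore the right side of
$$C^*_\ell\le\sum_kp_k\,\frac1n\sum_u\sum_{r\ge0}\big(1-x_k|B_r(u)|\big)_+.\tag{1}$$
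By approximation from below, (1) also holds for real $x_k$.

For a positive nondecreasing sequence $b=(b_r)_{r\ge0}$, define
$$\varphi_b(x)=\sum_{r\ge0}(1-xb_r)_+,\qquad \Phi_b(\ell)=\inf\Big\{\sum_kp_k\varphi_b(x_k):0<x_k\le\tfrac1\ell,\ \sum_kx_k\le M\Big\}.$$
The function $\varphi_b$ is convex and may take the value $+\infty$. To prove a converse, we need $b$ to control the growth of entropy as well as the growth of volume.

**Definition 3 (Entropy Profile).** The sequence $b$ is an *entropy profile* of $G$ if there are weights $\mu_r(A)\ge0$ on the nonempty sets $A\subseteq V$ with the following properties. We write $\mu_r(g)=\sum_A\mu_r(A)g(A)$.

- **(P1)** For every nonnegative set function $g$ that is nondecreasing under inclusion, $\sum_ug(B_r(u))\le\mu_r(g)$.
- **(P2)** For all finitely valued random variables $(X_s)_{s\in V}$, the function $f(A)=H(X_A)$ satisfies
$$\sum_sH(X_s)\ge\frac{\mu_0(f)}{b_0}\ge\frac{\mu_1(f)}{b_1}\ge\cdots.$$

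Except in Theorem 4, we will take $\mu_r(g)=\sum_ug(B_r(u))$, so that (P1) is trivial. By averaging, (P2) extends to conditional entropies. Taking $g(A)=|A|$ and independent uniform bits $X_s$ shows that every entropy profile satisfies
$$\frac1n\sum_u|B_r(u)|\le b_r.\tag{2}$$

**Theorem 1 (Lower Bound).** *If $b$ is an entropy profile of $G$, then $C^*_\ell\ge\Phi_b(\ell)$ for $1\le\ell\le n$.*

*Proof.* We let $r$ range over $[0,\infty)$, with $b_r=b_{\lfloor r\rfloor}$ and $\mu_r=\mu_{\lfloor r\rfloor}$. Sums over radii then become integrals. Fix a scheme and put
$$f_k(A)=\frac{H(Z_A\mid W_1,\dots,W_k)}F,\qquad g_k(A)=f_{k-1}(A)-f_k(A)=\frac{I(W_k;Z_A\mid W_1,\dots,W_{k-1})}F.$$
Each $g_k$ is nonnegative and nondecreasing. Let $h_k(r)=\mu_r(f_k)/(nb_r)$. By (P2), each $h_k$ is nonnegative and nonincreasing, and $h_0\le M$.

Let $y_k(r)$ be the average over $j$ of
$$\mathbf E\Big[\frac1F\sum_{s\notin B_r(u_j)}H(Y_s^{(j)})\ \Big|\ \text{request $j$ is for }W_k\Big].$$
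Then $\mathbf E[C]=\sum_kp_k\int_0^\infty y_k(r)\,dr$. Lemma 1, stated after this proof, together with (P1) and (2), gives
$$y_k(r)\ge1-b_r\big(h_{k-1}(r)-h_k(r)\big),\qquad y_k(r)\ge(1-b_r/\ell)_+.\tag{3}$$

Fix $\beta>0$, and define thresholds $\tau_k$ by
$$p_k\int_0^{\tau_k}b_r\,dr=\beta.$$
Let $R_k$ be a random radius with density $p_kb_r/\beta$ on $[0,\tau_k]$. Using the first bound of (3) below $\tau_k$ and the second above it, we get
$$\mathbf E[C]\ge\sum_kp_k\Big[\tau_k+\int_{\tau_k}^\infty(1-b_r/\ell)_+\,dr\Big]-\beta\sum_k\mathbf E\big[h_{k-1}(R_k)-h_k(R_k)\big].\tag{4}$$

Since $p_k\ge p_{k+1}$, we have $\tau_k\le\tau_{k+1}$. Moreover, $R_k$ has the law of $R_{k+1}$ conditioned on $R_{k+1}\le\tau_k$. Hence $\mathbf E\,h_k(R_{k+1})\le\mathbf E\,h_k(R_k)$. The last sum in (4) therefore equals
$$\mathbf E\,h_0(R_1)+\sum_{k<K}\big(\mathbf E\,h_k(R_{k+1})-\mathbf E\,h_k(R_k)\big)-\mathbf E\,h_K(R_K)\le M.$$

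Now put $x_k=\min(1/\ell,\,1/b_{\tau_k})$. For $r<\tau_k$ we have $x_kb_r\le1$. For $r\ge\tau_k$ we have $(1-x_kb_r)_+=(1-b_r/\ell)_+$, because either $x_k=1/\ell$ or both sides vanish. Consequently
$$p_k\varphi_b(x_k)+\beta x_k=p_k\Big[\tau_k+\int_{\tau_k}^\infty(1-b_r/\ell)_+\,dr\Big].$$
Substituting in (4) yields
$$\mathbf E[C]\ge\inf_{x\in(0,1/\ell]^K}\Big[\sum_kp_k\varphi_b(x_k)+\beta\Big(\sum_kx_k-M\Big)\Big].\tag{5}$$
For $\beta=0$, (5) follows directly from the second bound of (3).

By (2), $b_r\ge n$ for large $r$. So the point $x_k=1/n$ has finite objective value, and it satisfies $\sum_kx_k<M$. Slater's condition holds, and the supremum of the right side of (5) over $\beta\ge0$ is $\Phi_b(\ell)$. ∎

**Lemma 1.** *Fix the list of requests. If the messages $(Y_s)$ serve a request for $W_k$, then for every nonempty $A\subseteq V$,*
$$\frac1F\sum_{s\notin A}H(Y_s)\ge\max\big\{1-g_k(A),\ 1-|A|/\ell\big\}.$$

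*Proof.* The file $W_k$ is a function of $Z_A$ and $(Y_s)_{s\notin A}$. Therefore
$$F(1-g_k(A))=H(W_k\mid Z_A,W_1,\dots,W_{k-1})\le\sum_{s\notin A}H(Y_s).$$
For $\ell\ge2$, the second bound follows from $F\le\sum_sH(Y_s)$ and $H(Y_s)\le F/\ell$. For $\ell=1$ it is trivial. ∎

**Remark 1.** Suppose decoding may fail with probability $\varepsilon$ for each file. By Fano's inequality, the bounds (3) weaken by at most $\varepsilon+1/F$. For fixed $\beta$, the proof uses only a bounded range of radii. So Theorem 1 also holds when $F\to\infty$ and $\varepsilon\to0$, which covers the random linear codes of [1].

A connected graph is *distance-regular* if, for $\operatorname{dist}(s,u)=j$, the numbers of neighbors of $u$ at distances $j-1$ and $j+1$ from $s$ depend only on $j$. We call a Cartesian product of one or more such graphs a *product network*. Examples are hypercubes, Hamming graphs, and tori of any dimension and any side lengths. In a product network, $b_r=|B_r(u)|$ does not depend on $u$.

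**Theorem 2 (Cost and Load of Product Networks).** *On a product network with ball sizes $b$, for every popularity profile and $1\le\ell\le n$,*
$$C^*_\ell=\Phi_b(\ell).$$
*Algorithms 1 and 2 approach this value. With probability at least $1-1/n$, their maximum load satisfies*
$$L\le1+2\sqrt{\frac{\ln n}\ell}+\frac{2\ln n}\ell.$$

*Proof.* By Lemma 2, stated after this proof, $b$ is an entropy profile. So Theorem 1 gives $C_\ell^*\ge\Phi_b(\ell)$. Since $\varphi_b(x)=\infty$ for $x<1/n$, (1) gives the reverse inequality.

In Algorithm 2, the fraction of $W_k$ sent from $s$ to $u$ is a function $w_k(\operatorname{dist}(s,u))\le1/\ell$. Its sum over $s$ is one. Distance is symmetric, so its sum over $u$ is also one. Thus the number of bits sent by $s$, divided by $F$, is a sum of $n$ independent variables in $[0,1/\ell]$ with total mean one.

By the Chernoff bound, this sum exceeds $1+\theta$ with probability at most $\exp(-\ell\theta^2/(2+\theta))$. Take $\theta=a+\sqrt{2a}$ with $a=2\ln n/\ell$. Then $\theta^2\ge a(2+\theta)$, so the probability is at most $n^{-2}$. A union bound over the servers completes the proof. ∎

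**Lemma 2 (Han's Inequality for Balls).** *On a product network, for all finitely valued random variables $(X_s)_{s\in V}$, the quantity*
$$\frac1{b_r}\sum_uH(X_{B_r(u)})$$
*is nonincreasing in $r$.*

*Proof.* By the chain rule and the symmetry of distance,
$$\frac1{b_r}\sum_uH(X_{B_r(u)})=\sum_s\frac1{b_r}\sum_{u\in B_r(s)}H\big(X_s\mid X_{B_r(u)\cap[1:s-1]}\big).\tag{6}$$
Fix $s$. We will couple a uniform $U\in B_r(s)$ with a uniform $U'\in B_{r+1}(s)$ so that $\operatorname{dist}(U,U')\le1$. Then $B_r(U)\subseteq B_{r+1}(U')$. Conditioning reduces entropy, so the term of $s$ in (6) is nonincreasing in $r$, as required.

**Spheres.** A finite ranked poset with levels $S_0,\dots,S_D$ is *normal* if, for each $j<D$, every $A\subseteq S_j$ is covered by at least $|A||S_{j+1}|/|S_j|$ elements of $S_{j+1}$. It is *log-concave* if $|S_j|^2\ge|S_{j-1}||S_{j+1}|$ for $0<j<D$. The theorem of Harper [17] and Hsieh and Kleitman [18] states that a direct product of normal log-concave posets is normal and log-concave.

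Order the vertices by setting $u\preceq v$ if $u$ lies on a shortest path from $s$ to $v$. The levels are the spheres around $s$, and the covering pairs are the edges between consecutive spheres.

In a distance-regular graph, the bipartite graph between consecutive spheres is biregular, so the poset is normal. The number of outward neighbors is nonincreasing in $j$, and the number of inward neighbors is nondecreasing [19, Prop. 4.1.6]. Hence $|S_{j+1}|/|S_j|$ is nonincreasing.

The poset of a Cartesian product is the product of the posets of its factors. It is therefore normal and log-concave as well. By the weighted form of Hall's theorem, the uniform laws on $S_j$ and $S_{j+1}$ have a coupling supported on edges.

**Balls.** For $j+2\le D$, log-concavity gives
$$\frac{b_j}{|S_{j+1}|}=\sum_{i\le j}\frac{|S_i|}{|S_{j+1}|}\le\sum_{i\le j}\frac{|S_{i+1}|}{|S_{j+2}|}\le\frac{b_{j+1}}{|S_{j+2}|}.$$
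Thus $b_{j+1}/b_j=1+|S_{j+1}|/b_j$ is nonincreasing in $j$.

Let $T$ be uniform on $(0,1]$. Let $J$ and $J'$ be the least indices with $b_J\ge Tb_r$ and $b_{J'}\ge Tb_{r+1}$. Then $J\le J'$ and $J\le r$. Also $b_{J+1}\ge b_Jb_{r+1}/b_r\ge Tb_{r+1}$, so $J'\le J+1$.

If $J'=J$, take $U=U'$ uniform on $S_J$. Otherwise, draw $(U,U')$ from the coupling of $S_J$ and $S_{J+1}$. This is the required coupling. ∎

**Remark 2.** Lemma 2 also gives a Kraft inequality. Suppose independent sources of entropies $H_k$ are recoverable from every ball of radius $r_k$, where $r_1\le\dots\le r_K$. Then $H_k/(Fb_{r_k})=h_{k-1}(r_k)-h_k(r_k)$, and telescoping gives $\sum_kH_k/b_{r_k}\le MF$. This extends the sum-rate bound of [13] from cycles to product networks.

We now specialize to the grid, which we treat as a torus, as in [1]. Put
$$\Sigma=\sum_kp_k^{2/3},\qquad\Gamma=\frac{2\,\Sigma^{3/2}}{3\sqrt M}.$$
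We use two elementary facts. For $c>0$, comparison with $\int_0^\infty(1-c\rho^2)_+\,d\rho=2/(3\sqrt c)$ gives
$$\sum_{r\ge0}\big(1-c(r+1)^2\big)_+\ge\frac2{3\sqrt c}-1,\qquad\sum_{r\ge0}(1-cr^2)_+\le\frac2{3\sqrt c}+1.\tag{7}$$
By Hölder's inequality, $\sum_kx_k\le M$ implies
$$\frac23\sum_kp_kx_k^{-1/2}\ge\Gamma,\tag{8}$$
with equality for $x_k=Mp_k^{2/3}/\Sigma$.

**Corollary 1.** *On the $\sqrt n\times\sqrt n$ torus, if $K<Mn/4$ and $\ell\le n/4$, then*
$$\frac\Gamma{\sqrt2}-1\le C^*\le C^*_\ell\le\frac{\Gamma}{\sqrt2}\Big(1-\frac{4K}{Mn}\Big)^{-1/2}+\frac{\sqrt{2\ell}}3+1.$$
*In particular, let $M$ be fixed, let $K=n^\delta$ with $0<\delta<1$, and let $p_k\propto k^{-\gamma}$. Then*
$$C^*=\begin{cases}\Theta(\sqrt K)&0\le\gamma<1,\\ \Theta(\sqrt K/\log K)&\gamma=1,\\ \Theta(K^{3/2-\gamma})&1<\gamma<3/2,\\ \Theta(\log^{3/2}K)&\gamma=3/2,\\ O(1)&\gamma>3/2.\end{cases}$$
*For $\gamma\le3/2$, Algorithms 1 and 2 with $\ell=\lceil\ln^2n\rceil$ achieve expected cost $(1+o(1))C^*$, and load $1+o(1)$ with probability at least $1-1/n$.*

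*Proof.* We always have $b_r\le2r^2+2r+1\le2(r+1)^2$. Theorem 2, (7) and (8) give the lower bound.

For $r\le r_0=\lfloor(\sqrt n-1)/2\rfloor$ we have $b_r=2r^2+2r+1$, and $b_{r_0}\ge n/4$. So for $x\ge4/n$ the terms of $\varphi_b(x)$ with $r\ge r_0$ vanish, and (7) gives $\varphi_b(x)\le1+\frac23(2x)^{-1/2}$. The upper bound follows by taking
$$x_k=\min\Big\{\frac1\ell,\ \frac4n+\Big(M-\frac{4K}n\Big)\frac{p_k^{2/3}}\Sigma\Big\}.$$

For Zipf popularity, $\Sigma^{3/2}=(\sum_kk^{-2\gamma/3})^{3/2}/\sum_kk^{-\gamma}$, which has the stated orders. If $\gamma\le3/2$ and $\ell=\lceil\ln^2n\rceil$, then $\sqrt\ell=o(\Gamma)$. Theorem 2 gives the load. ∎

Comparing with [1, Corollary 1], the proportional placement used there has cost of optimal order exactly when $\gamma<1$.

## IV. Minimum Cost in General Networks

We next treat the two random topologies of [1]. We then show that local symmetry does not suffice for separate coding to be optimal.

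**Random $d$-Regular Graphs.** Let $t_r=1+d\sum_{j<r}(d-1)^j$ be the ball sizes of the infinite $d$-regular tree.

**Theorem 3.** *Every connected $d$-regular graph satisfies $C^*\ge\Phi_t(1)$. Fix $d\ge3$, $M>0$ and $0<\delta<1$, and let $K\le n^\delta$. For a uniformly random $d$-regular graph, almost surely,*
$$C^*=\Phi_t(1)+o(1)$$
*for every popularity profile, and separate coding achieves this.*

*Proof.* The lower bound follows from Theorem 1 and Lemma 3 below.

For the upper bound, put $\eta=n^{-(1+\delta)/2}$ and $\xi=1/\ln^2n$. Let $R$ be the least integer with $\eta t_R\ge2$. Then $R=O(\log n)$ and $t_R=O(1/\eta)$. Call $u$ *good* if $|B_r(u)|\ge(1-\xi)t_r$ for all $r\le R$.

Explore the configuration model breadth first from $u$ to depth $R$. At most $t_R$ pairings are made. A given half-edge in the exploration fails to discover a new vertex only if it is used before its turn or is paired to a vertex already found. This has probability $O(t_R/n)$.

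A vertex at depth at most $r$ in the ideal tree is lost only if one of the at most $r$ half-edges on its path fails. Hence
$$\mathbf E\big[t_r-|B_r(u)|\big]=O(rt_rt_R/n).$$
By Markov's inequality and a union bound over $r$, the vertex $u$ is bad with probability $O(n^{-(1-\delta)/2}\log^4n)$.

The configuration model is simple with probability bounded away from zero [20]. So almost surely the fraction of bad vertices is at most $n^{-(1-\delta)/4}$. Almost surely the diameter is $O(\log n)$ [21].

Let $x$ be feasible for $\Phi_t(1)$, and set $x'_k=\max\{\eta,(1-K\eta/M)x_k\}$. For large $n$, the vector $x'$ is admissible in (1). The bad vertices contribute $o(1)$ to (1), since the inner sum is at most the diameter.

For a good vertex, the terms with $r\ge R$ vanish. Put $\theta=(1-\xi)(1-K\eta/M)$. For $r<R$,
$$(1-x'_k|B_r(u)|)_+\le(1-\theta x_kt_r)_+\le(1-x_kt_r)_++1-\theta.$$
Since $R(1-\theta)=o(1)$, the cost is at most $\sum_kp_k\varphi_t(x_k)+o(1)$, uniformly in $x$ and $p$. ∎

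**Lemma 3.** *The sequence $t$ is an entropy profile of every connected $d$-regular graph.*

*Proof.* Let $E_r=\sum_uH(X_{B_r(u)})$. Subadditivity gives $E_1/t_1\le E_0/t_0$.

For $r\ge1$, the ball $B_{r+1}(u)$ is the union of the balls $B_r(v)$ over the neighbors $v$ of $u$, and each of these contains $B_{r-1}(u)$. Subadditivity conditioned on $X_{B_{r-1}(u)}$, summed over $u$, gives
$$E_{r+1}\le dE_r-(d-1)E_{r-1}.$$
The sequence $t$ satisfies this recursion with equality. So $E_{r-1}\ge t_{r-1}E_r/t_r$ implies $E_{r+1}\le t_{r+1}E_r/t_r$, and (P2) follows by induction. ∎

Thus, in this regime, no $d$-regular topology with any code beats a random one with separate coding by more than $o(1)$ hops.

**Random Geometric Graphs.** Place $n$ independent uniform points in $Q=[0,\sqrt n]^2$, and join two points if their Euclidean distance is at most $\lambda$.

**Theorem 4.** *Let $M$ be fixed, $K=o(n)$, $\lambda=\omega(\sqrt{\log n})$ and $\lambda\le\sqrt n$. Almost surely, for every popularity profile,*
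$$C^*=(1+o(1))\frac{\Gamma}{\lambda\sqrt\pi}+O(1),$$
*and separate coding achieves this.*

*Proof.* Choose $\varepsilon\to0$ so slowly that $\varepsilon^4\lambda^2/\log n\to\infty$. Tile $Q$ by square cells of side $a\in[\varepsilon\lambda/2,\varepsilon\lambda]$. By the Chernoff bound, almost surely every cell contains between $(1-\varepsilon)a^2$ and $(1+\varepsilon)a^2$ servers. We assume this from now on.

**Lower Bound.** By Lemma 4 below, $b_r=(1+\varepsilon)\pi\lambda^2(r+1)^2$ is an entropy profile. Theorem 1, (7) and (8) give
$$C^*\ge\frac{\Gamma}{\lambda\sqrt{(1+\varepsilon)\pi}}-1.$$

**Upper Bound.** Follow the segment between two servers in steps of length at most $(1-3\varepsilon)\lambda$, and choose a server in the cell of each intermediate point. Consecutive servers are adjacent. So $B_r(u)$ contains every server within Euclidean distance $(1-3\varepsilon)\lambda r$ of $u$.

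Put $\lambda'=(1-5\varepsilon)\lambda$. For $r\ge1$, the ball $B_r(u)$ then contains all servers of every cell that meets the disc of radius $\lambda'r$ around $u$. Hence $|B_r(u)|$ is at least $1-\varepsilon$ times the area of the part of this disc inside $Q$.

Let $\eta=\sqrt{M/(Kn)}$, so that $K\eta\to0$ and $n\eta\to\infty$. Take
$$x_k=\min\{1,\ \eta+(M-K\eta)p_k^{2/3}/\Sigma\}.$$
Files with $x_k=1$ cost nothing. For the others, put $\rho_k=((1-\varepsilon)\pi x_k)^{-1/2}$, which is $o(\sqrt n)$ uniformly in $k$.

If $u$ is at least $\rho_k$ from the boundary of $Q$, then (7) bounds the inner sum of (1) by $1+2\rho_k/(3\lambda')$. For any other $u$, a quarter disc of radius $2\rho_k$ centered at $u$ lies in $Q$, so the inner sum is at most $1+2\rho_k/\lambda'$. These other servers form a fraction $O((\rho_k+a)/\sqrt n)=o(1)$ of all servers. Summing with weights $p_k$ gives $C^*\le1+(1+o(1))\Gamma/(\lambda\sqrt\pi)$. ∎

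**Lemma 4.** *Suppose $\sqrt2\,a\le\lambda$ and each cell contains at most $(1+\varepsilon)a^2$ servers. Then $b_r=(1+\varepsilon)\pi\lambda^2(r+1)^2$ is an entropy profile.*

*Proof.* Let $D_\rho(y)$ be the set of servers within Euclidean distance $\rho$ of $y\in\mathbb R^2$. With the convention $g(\emptyset)=0$, put
$$\mu_r(g)=(1+\varepsilon)\int_{\mathbb R^2}g\big(D_{\lambda(r+1)}(y)\big)\,dy.$$
If $y$ lies in the cell of $u$, then $B_r(u)\subseteq D_{\lambda(r+1)}(y)$. Averaging over each cell proves (P1).

For (P2), identify each server with its position, and let $Y$ be uniform on the unit disc. As in (6),
$$\frac1{\pi\rho^2}\int_{\mathbb R^2}H(X_{D_\rho(y)})\,dy=\sum_s\mathbf E_Y\,H\big(X_s\mid X_{D_\rho(s+\rho Y)\cap[1:s-1]}\big).$$
The right side is at most $\sum_sH(X_s)$. Since $|Y|\le1$, the set $D_\rho(s+\rho Y)$ grows with $\rho$. So the right side is nonincreasing in $\rho$. ∎

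**Locally Symmetric Networks.** In [1], a class of graphs is locally symmetric if, within each graph, balls of equal radius have comparable sizes. Vertex-transitive graphs satisfy this with equality. Nevertheless, mixing files can help on them.

**Theorem 5.** *For every prime power $q\ge5$, there are a vertex-transitive graph and a popularity profile for which, with $M=1$,*
$$C^*\le\frac43+\frac1{3(q-1)},$$
*while every scheme with separate placement has*
$$\mathbf E[C]\ge\frac53-\frac2{3(q-1)}.$$
*The ratio of the second bound to the first exceeds one and tends to $5/4$ as $q\to\infty$.*

*Proof.* Put $m=q^2+q+1$ and $\nu=q-1$, so that $q^3=m\nu+1$. The servers are the pairs $(P,\Delta)$, where $P\in\mathbb F_q^3$ and $\Delta$ is one of the $m$ one-dimensional subspaces of $\mathbb F_q^3$.

Two distinct servers are adjacent if they have the same point $P$, or if they have the same $\Delta$ and their points differ by an element of $\Delta$. The affine group acts transitively on this graph. Two edges of the same type in succession stay inside the unit ball, so
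$$b_0=1,\qquad b_1=m+\nu,\qquad b_2\le m+\nu+2\nu(m-1).$$
There are $m-1$ *hot* files, which share probability $2/3$ equally. There are $q^3$ *cold* files, which share probability $1/3$ equally.

**Upper Bound.** Let $F=(m-1)q^3$. Split each hot file into one block of $m-1$ bits for each cold file. Split each cold file into one block of $q^3$ bits for each hot file.

Consider one pair consisting of a hot and a cold file. Fix a subspace $\Delta_0$. Write the hot block as $(\alpha_\Delta)_{\Delta\ne\Delta_0}$, put $\alpha_{\Delta_0}=0$, and write the cold block as $(c_P)_{P\in\mathbb F_q^3}$. Server $(P,\Delta)$ stores
$$\alpha_\Delta\oplus c_P.$$
There are $F$ pairs, so each cache holds $F$ bits.

A server with point $P$ can fetch the bits of the other $m-1$ servers with point $P$, at cost $m-1$. Together with its own bit, they reveal $c_P$ and the whole hot block. Thus a hot request has normalized cost one.

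To obtain a cold block, the server first does the same. Then, for each $P'\ne P$, it fetches the bit of $(P',\Delta')$, where $\Delta'$ is spanned by $P'-P$. That server is at distance at most two, and its bit reveals $c_{P'}$. The normalized cost is at most
$$\frac{m-1+2(q^3-1)}{q^3}\le2+\frac1\nu.$$
Averaging over hot and cold requests gives the first bound.

**Lower Bound.** For a separate placement, put $x_k=\sum_sH(Z_{s,k})/(nF)$. The files are independent, so $\sum_kx_k\le1$. Also, the average of $g_k(B_r(u))$ over $u$ is at most $x_kb_r$.

Let $\eta$ be the sum of $x_k$ over the cold files. Apply Lemma 1 at radii $0,1$ for hot files and at radii $0,1,2$ for cold files. This gives
$$\mathbf E[C]\ge\frac23\Big[2-(1-\eta)\frac{b_0+b_1}{m-1}\Big]+\frac13\Big[3-\eta\,\frac{b_0+b_1+b_2}{q^3}\Big].$$
Here $(b_0+b_1)/(m-1)=1+1/q\le1+1/\nu$, and $b_0+b_1+b_2\le2q^3+2m-1\le2q^3(1+1/\nu)$. Hence
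$$\mathbf E[C]\ge\frac73-\frac23\Big(1+\frac1\nu\Big)=\frac53-\frac2{3\nu}.\qquad∎$$

The gain comes from the cold bits. The unit ball around a server with point $P$ consists mostly of copies of the single bit $c_P$, which is cheap to cancel. The ball of radius two contains all the bits $c_{P'}$. So the entropy per server of the cold part increases with the radius, which Lemma 2 forbids on a product network.

## V. Numerical Analysis

Theorem 2 can be evaluated by hand at the size simulated in [1], namely $n=1024$ and $K=100$. On the torus, the ball sizes begin $1,5,13,25,41,61,85,113,145,181$.

For uniform popularity, convexity gives $x_k=M/K$. The minimum costs for $M=1,2,10$ are exactly $4.69$, $3.3$ and $1.4$ hops.

Now take $M=1$, four files of popularity $1/5$, and 96 files of popularity $1/480$. The optimum has $x_k=85/724$ for the popular files and $x_k=1/181$ for the others, as certified by the multiplier $\beta=6/5$ in (5). The cut-set bound in this case is $\sum_r\sum_{k>b_r}p_k$.

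| Quantity | Hops |
|---|---|
| Cut-set bound | 1.571 |
| Minimum over all codes (Theorem 2) | 2.296 |
| Algorithms 1 and 2 with proportional shares $x_k=p_k$ | 2.700 |

## VI. Discussions and Concluding Remarks

We have shown that separate coding minimizes the communication cost exactly on grids and hypercubes, and asymptotically on the two random topologies of [1]. The common reason is that the entropy in a ball grows no faster than the appropriate volume. The table summarizes the results.

| Network | Minimum cost over all codes | Regime |
|---|---|---|
| Product network | $\Phi_b(1)$ | $K<Mn$ |
| Two-dimensional torus | $(1+o(1))\Gamma/\sqrt2+O(1)$ | $K=o(Mn)$ |
| Random $d$-regular | $\Phi_t(1)+o(1)$ | $d\ge3$ and $M$ fixed, $K\le n^\delta$, $\delta<1$ |
| Random geometric | $(1+o(1))\Gamma/(\lambda\sqrt\pi)+O(1)$ | $M$ fixed, $K=o(n)$, $\sqrt{\log n}\ll\lambda\le\sqrt n$ |

Three limits of these results should be noted. First, exact achievability uses a number of chunks $N$ that may be much larger than $\ell$. Second, Theorem 2 is exact under a limit on message size, which is sufficient but not necessary for a small load. Third, as in [1], a transmission serves only one request, so multicast gains are outside the model. It remains open to characterize the vertex-transitive graphs on which separate coding is optimal for every popularity profile.
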